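# A Size–Horizon Law for Piecewise Affine Generalized Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Lyapunov function needs to decrease only on a weighted average over $M$ steps. Recent work certifies reinforcement learning (RL) policies by adding a neural residual to the value function and learning state-dependent step weights. It leaves open how the horizon should be chosen and how much these ingredients can achieve. We study these questions for deterministic $L$-Lipschitz closed loops on $\mathbb R^n$. The certificates we consider decrease by a fixed fraction $\alpha$ and are piecewise affine with $N$ cells, plus an optional multiple of $\|x\|^2$. This class includes ReLU networks.

We prove that every such certificate implies exponential stability, with constants that depend only on $n,L,\alpha,N,M$ and not on its coefficients. For fixed $n\ge4$, $L\ge22$ and $\alpha\le1/2$, and all sufficiently large $N$, the longest transient that can be certified has length
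$$(N+M)^{\Theta(\min\{N,M\})}.$$
With constant step weights, it is only $(NM)^{\Theta(1)}$. State-dependent step weights are therefore exponentially more powerful than constant weights and one-step certificates. For stage costs comparable to $\|x\|^2$, the residual can always be removed: the discounted value function alone satisfies the generalized decrease condition at a horizon bounded by the same law. No coefficient-free bound holds for sigmoid networks.

## 1 Introduction

A learned controller comes with a value function, and it is natural to ask whether that function proves the controller stable. Discounting usually prevents it from decreasing at every step. Long, Cortés and Atanasov (2025) address this by adding a neural residual and relaxing the decrease condition to a weighted average over $M$ steps. A second network chooses the step weights as a function of the state. They list the smallest workable horizon as an open problem. They also convert constant-weight certificates into classical Lyapunov functions and leave the state-dependent case open.

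Behind both questions lies a more basic one: *which closed loops can a given architecture certify at a given horizon?* Standard Lyapunov estimates do not answer it. They bound the transient through constants that compare the certificate with a norm, and these constants are unbounded as the network's coefficients vary. It is therefore conceivable that one small network, suitably tuned, certifies arbitrarily slow systems. For sigmoid networks this happens (Example 3.2).

We show that it cannot happen for ReLU networks, and we determine the growth of the longest certifiable transient. The answer is symmetric in the number of cells and the horizon. It is exponential in the smaller of the two when the step weights may depend on the state, and polynomial otherwise.

**Contributions.** All results concern deterministic Lipschitz closed loops and certificates with a positive margin, as defined in Section 2.

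- We prove an exponential stability estimate that does not involve the coefficients of the certificate. The certificate need not be convex or homogeneous, and the dynamics need not be smooth or piecewise affine (Theorem 3.1).
- We show that this estimate is optimal up to a constant factor in the exponent, for fixed $n\ge4$, $L\ge22$, $\alpha\le1/2$ and large $N$ (Theorem 4.4).
- We give closed loops on $\mathbb R^4$ that have a certificate of size $O(M)$ and horizon $M$. Every constant-weight certificate of the same class that covers a specified state has size, horizon or inverse margin $M^{\Omega(M)}$ (Corollary 4.5).
- For stage costs comparable to $\|x\|^2$, we bound the horizon at which the value function alone certifies the same region. For quadratic cost we give a matching lower bound (Corollary 5.1).

**Related Work.** Multi-step decrease conditions were studied by Aeyels and Peuteman (1998) and Ahmadi and Parrilo (2008). The weighted form used here is due to Fürnsinn et al. (2023, 2025). Geiselhart et al. (2014) show that a norm is a finite-step Lyapunov function for any exponentially stable system. Siegelmann et al. (2026) derive exponential stability from a decrease at some time within a horizon. The constants in these results depend on a known overshoot or on comparison bounds for the certificate. Theorem 3.1 needs neither.

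Postoyan et al. (2017) obtain Lyapunov functions by correcting discounted value functions. Chang et al. (2019) and Yang et al. (2024) train and verify neural certificates. Ahmadi and Jungers (2016) prove that switched linear systems can require Lyapunov functions of unbounded complexity.

The closest conditioning-free estimate we know is linear. Colbrook and Stepaniants (2026, Theorem 2.1) bound matrix products using only the dimension, the norms of the factors and the joint spectral radius. This settles a conjecture of Epperlein and Wirth (2023). Their proof rescales a nearly extremal norm, which has no direct counterpart for a nonconvex certificate. Our proof shares with theirs, and with the layered method of Vavasis and Ye (1996), the idea of treating widely separated scales one at a time.

## 2 Problem Formulation

Consider a plant $x_{k+1}=\Phi(x_k,u_k)$ and a policy $\pi$. The closed loop is
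$$x_{k+1}=f(x_k),\qquad f(x):=\Phi(x,\pi(x)).$$
Throughout, $f:\mathbb R^n\to\mathbb R^n$ satisfies $f(0)=0$ and is $L$-Lipschitz in the Euclidean norm, with $L\ge1$. For a stage cost $\ell$ and a discount factor $\gamma\in(0,1]$, the value function is
$$J_\gamma(x_0)=\sum_{k\ge0}\gamma^k\ell(x_k,\pi(x_k)).$$

**Definition 2.1 (Candidate of Size $N$).** Let $X\subseteq\mathbb R^n$ be the union of a family of at most $N$ nonempty closed convex polyhedra, called *cells*. Assume that every nonempty face of a cell is a cell. Let $P:X\to[0,\infty)$ be affine on each cell, and let $\beta\ge0$. Set
$$V(x)=P(x)+\beta\|x\|^2\quad\text{on }X,\qquad V=+\infty\quad\text{elsewhere}.$$
If $V(x)>0$ for all $x\ne0$, we call $V$ a *candidate of size $N$*.

A (leaky) ReLU network with $s$ neurons is piecewise affine with at most $3^s$ cells. To obtain them, assign to each pre-activation one of the relations $\ge0$, $\le0$, $=0$. In particular, the candidate of Long et al. (2025),
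$$|\hat J(x)-\hat J(0)|+|\varphi(x)-\varphi(0)|+\beta\|x\|^2,$$
is covered whenever the critic $\hat J$ and the residual $\varphi$ are such networks of the state.

**Definition 2.2 (Certificate).** Let $\bar v\in(0,\infty]$ and $S=\{x\in X:V(x)\le\bar v\}$. A candidate $V$ is a *certificate on $S$ with horizon $M$ and margin $\alpha\in(0,1)$* if there are step weights $\sigma_i(x)\ge0$ with $\sum_{i=1}^M\sigma_i(x)\ge M$ such that
$$\frac1M\sum_{i=1}^M\sigma_i(x)\,V(f^i(x))\le(1-\alpha)V(x)\qquad\text{for all }x\in S. \tag{1}$$
We use the convention $0\cdot\infty=0$.

The case $M=1$ is the classical condition. If the weights may depend on the state, their existence is equivalent to
$$\min_{1\le i\le M}V(f^i(x))\le(1-\alpha)V(x)\qquad\text{for all }x\in S. \tag{2}$$
The set $S$ need not be invariant, but by (2) an orbit starting in $S$ returns to it at least every $M$ steps.

**Definition 2.3 (Settling Time).** The *settling time* $\tau$ on $S$ is the least integer such that $\|x_k\|\le\frac12\|x_0\|$ for all $x_0\in S$ and $k\ge\tau$. It is $\infty$ if there is no such integer.

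For fixed $n,L,\alpha$, let $\mathcal T(N,M)$ be the supremum of $\tau$ over all closed loops and all certificates of size $N$, horizon $M$ and margin $\alpha$. Let $\mathcal T_{\rm const}(N,M)$ be the same supremum over certificates with constant step weights. It is not evident that either quantity is finite.

## 3 Coefficient-Free Stability Bounds

Define
$$\Lambda=2n+2+\log L,\qquad R=\Big\lceil\frac{256\,\Lambda M^2(N+1)^{n+2}}{\alpha}\Big\rceil,\qquad T=R^{\min\{N,\,nM\}+3}. \tag{3}$$

**Theorem 3.1 (Exponential Stability from Size and Horizon).** *Suppose that $f$ has a certificate on $S$ of size $N$, horizon $M$ and margin $\alpha$. Then*
$$\|x_k\|\le\exp\Big(-\frac{\alpha k}{32M}\Big)\|x_0\|\qquad\text{for all }x_0\in S,\ k\ge T. \tag{4}$$
*In particular $\tau\le T$, and $\|x_k\|\le(eL)^Te^{-\alpha k/(32M)}\|x_0\|$ for every $k\ge0$.*

The proof is in Appendix A. Its idea is as follows. If an orbit lingers while $V$ decays geometrically, an affine piece of $V$ must become very small along it. The orbit is then close to a hyperplane. We repeat the argument on a shorter time window, at a coarser resolution, and find a further hyperplane independent of the previous ones. Each repetition uses up a cell, and it also uses up one of the $nM$ dimensions available in $M$ consecutive states. The process must therefore stop.

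The piecewise affine structure is essential.

**Example 3.2 (Two Sigmoid Neurons).** For an integer $m\ge2$, let
$$f(x)=\operatorname{sign}(x)\,(\min\{|x|,m\}-1)_+ .$$
This map is $1$-Lipschitz, and its settling time is at least $m/2$. Let $\varsigma$ be the logistic function and put
$$V(x)=\varsigma(x-m)+\varsigma(-x-m)-2\varsigma(-m).$$
Direct calculation shows that $V$ is a positive multiple of $t/(1+t)$, where
$$t(x)=\frac{2e^{-m}(\cosh x-1)}{(1+e^{-m})^2}.$$
For $|x|\le m$ we have $t(x)\le1$ and $t(f(x))\le t(x)/e$. Hence $V(f(x))\le\frac{2}{e+1}V(x)$. The same inequality holds for $|x|>m$, because $V$ increases with $|x|$. One fixed smooth architecture thus certifies arbitrarily long transients, with horizon $1$ and margin $1/3$.

**Remark 3.3 (Excluding a Ball).** In practice, (1) is often imposed only outside a ball of radius $\delta$ around the origin. Our proof uses (1) only at points within relative distance $1/20$ of the orbit. It therefore shows that, within $T$ steps, every orbit from $S$ either halves its norm or enters the ball of radius $2\delta$.

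## 4 Constant and State-Dependent Step Weights

With constant step weights, the exponent in (3) can be made independent of $N$ and $M$.

**Theorem 4.1 (Constant Step Weights).** *There is an absolute constant $C$ such that every certificate with constant step weights, size $N$, horizon $M$ and margin $\alpha$ satisfies*
$$\tau\le\Big(\frac{2NM(1+\log L)}{\alpha}\Big)^{Cn^2}.$$

See Appendix B for the proof. Polynomial growth in both parameters does occur.

**Example 4.2 (A Ramp).** For an integer $m\ge2$, let $f(x)=\operatorname{sign}(x)(\min\{|x|,m\}-1/M)_+$. Let $V$ interpolate $2^{|x|}-1$ linearly between the integers of $[-m,m]$, and continue its outermost pieces. Then $V\circ f^M\le V/2$, the size is $O(m)$, and $\tau\ge mM/2$. In dimension $n$, let $f$ set the other coordinates to zero and add their maximum norm to $V$. The size is then $O_n(m)$.

State-dependent weights allow far longer transients.

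**Theorem 4.3 (Long Transients with Small Certificates).** *Let $n\ge4$. There is a constant $C_n$ with the following property. For all integers $M\ge2$, $a\ge1$ and $1\le b\le M$, there is a $22$-Lipschitz closed loop on $\mathbb R^n$ that has:*

1. *a continuous, piecewise affine certificate on all of $\mathbb R^n$, of size at most $C_nab$, horizon $M$ and margin $1/2$;*
2. *an orbit $(x_k^*)$ with $25\le\|x_k^*\|^2\le37$ for $0\le k\le(aM)^{b+1}$, and $\|x^*_k\|^2\le54$ for all $k$.*

The construction is in Appendix C. Two coordinates of the state cycle through $b$ sawtooth signals, whose periods increase by successive factors of $aM$. The step weights select the signal appropriate to the current state. Each additional signal costs $O(a)$ cells and multiplies the certified duration by $aM$.

Combining these results gives our main theorem.

**Theorem 4.4 (Size–Horizon Law).** *Fix $n\ge4$, $L\ge22$ and $\alpha\in(0,1/2]$. There are positive constants $c,C,N_0$, depending only on $n,L,\alpha$, such that for all $N\ge N_0$ and $M\ge1$,*
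$$(N+M)^{c\min\{N,M\}}\le\mathcal T(N,M)\le(N+M)^{C\min\{N,M\}},$$
$$cNM\le\mathcal T_{\rm const}(N,M)\le(NM)^C.$$

*Proof.* The upper bounds follow from Theorems 3.1 and 4.1. Example 4.2 gives the second lower bound, and it gives the first when $M=1$.

For $M\ge2$, put $N'=\lfloor N/C_n\rfloor$, $b=\min\{N',M\}$ and $a=\lfloor N'/b\rfloor$. Then $C_nab\le N$ and $aM\ge\max\{M,N'/2\}$. Theorem 4.3 gives
$$\mathcal T(N,M)>\max\{M,N'/2\}^{\min\{N',M\}+1},$$
which implies the claim for large $N_0$. ∎

**Corollary 4.5 (Exponential Separation).** *There is an absolute constant $c>0$ with the following property. For every $M\ge2$, some $22$-Lipschitz closed loop on $\mathbb R^4$ has a global certificate of size $O(M)$, horizon $M$ and margin $1/2$. Yet there is a state $x_0^*$ such that every constant-weight certificate whose region contains $x_0^*$ has size $N'$, horizon $M'$ and margin $\alpha'$ satisfying*
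$$N'M'/\alpha'\ge c\,M^{cM}.$$

*Proof.* Take $a=1$ and $b=M$ in Theorem 4.3. The settling time on any region containing $x^*_0$ exceeds $M^{M+1}$. Apply Theorem 4.1. ∎

In particular, state-dependent certificates cannot in general be converted into classical piecewise affine ones of polynomial size and inverse-polynomial margin.

**Remark 4.6 (Softmax Weights).** The separation does not rely on discontinuous weights. For the certificate of Theorem 4.3 and $x\ne0$, take $\sigma(x)/M$ to be the softmax of the numbers $-4(\log M)V(f^i(x))/V(x)$. These weights are positive and continuous. Since a distribution on $M$ points has entropy at most $\log M$, the weighted average of the ratios $V(f^i(x))/V(x)$ exceeds their minimum by at most $1/4$. So (1) holds with margin $1/4$.

## 5 Consequences for RL Value Functions

Theorem 3.1 shows that a ReLU residual can always be exchanged for a longer horizon. Theorem 4.3 shows what this exchange can cost.

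**Corollary 5.1 (Removing the Residual).**

1. *Suppose that $\kappa_1\|x\|^2\le\ell(x,\pi(x))\le\kappa_2\|x\|^2$ for all $x$, with $\kappa_1>0$, and that $f$ has a certificate on $S$ of size $N$, horizon $M$ and margin $\alpha$. Put*
$$M^*=T+\Big\lceil\frac{16M}{\alpha}\log\frac{\kappa_2}{\kappa_1}\Big\rceil.$$
*Then $J_\gamma(f^{M^*}(x))\le\frac12J_\gamma(x)$ for all $x\in S$ and all $\gamma\in(0,1]$.*
2. *For the closed loops of Theorem 4.3, with $\ell=\|x\|^2$ and $\gamma<1$, the function $J_\gamma$ violates (1) with margin $1/2$ at $x_0^*$, for every choice of weights and every horizon up to*
$$(aM)^{b+1}-\frac{\log8}{\log(1/\gamma)}.$$

*Proof.* (1) Put $\omega=\alpha/(32M)$. For $k\ge T$, estimate (4) gives
$$J_\gamma(x_k)\le\frac{\kappa_2}{\omega}e^{-2\omega k}\|x_0\|^2\le\frac{\kappa_2}{\kappa_1\omega}e^{-2\omega k}J_\gamma(x_0).$$
By (3), $e^{-2\omega T}\le\omega/2$. Take $k=M^*$.

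(2) Put $t=(aM)^{b+1}$ and suppose that $\gamma^{t-k}\le1/8$. Then $(1-\gamma)J_\gamma(x_k^*)\ge25\cdot\frac78$, while $(1-\gamma)J_\gamma(x_0^*)\le37+\frac{17}8$. The ratio exceeds $1/2$. ∎

**Remark 5.2 (Choosing the Horizon).** Fix $n,L,\alpha$, and suppose that a rollout from the region to be certified has $\|x_k\|>\frac12\|x_0\|$. Every certificate must then satisfy
$$\min\{N,M\}\log(N+M)\ge c\log k.$$
With constant weights it must satisfy $NM\ge ck^{c}$. In the range of Theorem 4.4, neither requirement can be improved beyond the value of $c$. These are necessary conditions, and a particular system may need more.

## 6 Conclusion, Limitations, and Future Work

For a Lipschitz closed loop and a fixed margin, the size and horizon of a piecewise affine certificate limit the transients it can certify, whatever its coefficients. The limit is polynomial for constant step weights and exponential for state-dependent ones. This gives a precise sense in which learning the step weights adds expressive power.

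The results describe the worst case. For a well-conditioned certificate, the classical estimates are much smaller than (3). The extremal certificates have coefficients of very different magnitudes, and the extremal closed loops are constructed maps rather than trained policies. We have not matched the constants in the exponent, and the exponential lower bound requires $n\ge4$.

Natural next questions are the sharp dependence on $n$, the law in dimensions two and three, and an analogue for stochastic systems.

## Appendix A: Proof of Theorem 3.1

For each cell $G$, let $\phi_G$ be the affine function on $\mathbb R^n$ that agrees with $P$ on $G$ and whose gradient is parallel to the affine hull of $G$. Put $\theta_G=\|\nabla\phi_G\|$.

A *flat* is $\mathbb R^n$ or a nonempty intersection of zero sets of functions $\phi_G$. At most $n$ of these functions are needed to define a flat, so there are at most $(N+1)^n$ flats.

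### A.1 Sliding to a robust value

The first lemma replaces a point by a nearby one whose value is insensitive to errors of a prescribed size.

**Lemma A.1.** *Let $x\in\mathbb R^n$, $z\in X$ and $r>0$, with $\|z-x\|\le r$. There are $y\in X$ and a cell $G$ such that*
$$\|y-x\|\le3^nr,\qquad P(y)\le P(z),\qquad 2r\theta_G\le P(y),\qquad|\phi_G(x)-P(y)|\le\tfrac12P(y).$$

*Proof.* Start at stage $0$ with $y=z$ and a cell $G\ni z$. At stage $i$ we will have $y\in G$, $\|y-x\|\le3^ir$ and $\dim G\le n-i$.

Stop if $\theta_G=0$. Also stop if the segment of length $2\cdot3^ir$ from $y$ in the direction $-\nabla\phi_G$ lies in $G$. Otherwise move $y$ to the last point of that segment in $G$, and replace $G$ by a proper face containing the new point. This does not increase $P(y)$, and it gives the conditions for stage $i+1$.

The process stops at some stage $i\le n$. Since $P\ge0$ on $G$, we then have $P(y)\ge2\cdot3^ir\theta_G$. Hence $|\phi_G(x)-P(y)|\le3^ir\theta_G\le P(y)/2$. ∎

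### A.2 Nested windows

Put $D=\min\{N,nM\}+1$. For $0\le j\le D$, define
$$T_j=R^{D+1-j},\qquad\eta_j=e^{-4\Lambda T_j},\qquad\varepsilon_j=\frac{\alpha}{8M}\Big(1+\frac jD\Big).$$

A *window of depth $j$* consists of an orbit segment $x_0,\dots,x_{T_j}$, a point $z\in S$ and flats $F_0,\dots,F_{T_j}$ with the following properties.

- **(W1)** $x_0\ne0$ and $\|x_{T_j}\|\ge e^{-\varepsilon_jT_j}\|x_0\|$.
- **(W2)** $\|z-x_0\|\le\eta_j\|x_0\|$, and at least $j$ cells $G$ satisfy $V(z)\le\eta_j\theta_G\|x_0\|$.
- **(W3)** $\operatorname{dist}(x_k,F_k)\le\eta_j\|x_k\|$ for all $k$, and the codimensions of any $M$ consecutive flats sum to at least $j$.

There is no window of depth $D$. Indeed, (W2) would give $D\le N$, and (W3) would give $D\le nM$ because $T_D\ge M$.

**Lemma A.2.** *If a window of depth $j<D$ exists, then so does one of depth $j+1$.*

*Proof.* Write $t=T_j$, $t'=T_{j+1}$, $\eta=\eta_j$ and $\eta'=\eta_{j+1}$. Then $t=Rt'$ and $t'\ge R$. Since $\|x_{k+1}\|\le L\|x_k\|$, property (W1) gives
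$$e^{-\Lambda t}\|x_0\|\le\|x_k\|\le e^{\Lambda t}\|x_0\|\qquad(0\le k\le t).$$
Set $r_0=2\eta e^{\Lambda t}\|x_0\|$ and $r_k=e^{\Lambda k}r_0$. For $0\le k\le t$,
$$\eta\|x_k\|\le\frac{r_0}2,\qquad\frac{r_k}{\|x_k\|}\le2e^{-\Lambda t}\le\min\Big\{\frac\alpha{20},\eta'\Big\}. \tag{5}$$

*Step 1: a nearby sequence on which $V$ decreases.* Start with $y_0=z$. Suppose that $y_k\in S$ and $\|y_k-x_k\|\le r_k$. By (2), choose $i\le M$ such that $z'=f^i(y_k)$ has $V(z')\le(1-\alpha)V(y_k)$. Stop if $k+i>t$.

Otherwise apply Lemma A.1 to $x_{k+i}$ and $z'$ with $r=L^ir_k$. Call the resulting point $y_{k+i}$ and the cell $G_{k+i}$. Since $3^nL^i\le e^{\Lambda i}$, both $y_{k+i}$ and $z'$ lie within $r_{k+i}$ of $x_{k+i}$. By (5), $\|y_{k+i}\|^2\le e^{\alpha/2}\|z'\|^2$. Together with $P(y_{k+i})\le P(z')$, this gives
$$V(y_{k+i})\le e^{-\alpha/2}V(y_k).$$
So $y_{k+i}\in S$, and the construction continues.

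Call the positive times obtained in this way *readings*. Any $M$ consecutive times in $[1,t]$ contain a reading. For readings $k\le l$,
$$0<V(y_l)\le e^{-\alpha(l-k)/(2M)}V(y_k),\qquad V(y_k)\le V(z). \tag{6}$$

*Step 2: classifying the readings.* Fix a reading $k$, and write $G=G_k$, $\phi=\phi_G$ and $F=F_k$. Let $x'$ and $o$ be the orthogonal projections of $x_k$ and of $0$ onto $F$. Let $\theta\le\theta_G$ be the norm of the gradient of $\phi$ along $F$. The quantities $\theta$ and $\phi(o)$ depend only on $(G,F)$, and
$$|\phi(x')-\phi(o)|\le\theta\|x_k\|.$$

Lemma A.1 gives $2r_0\theta_G\le P(y_k)$, and (5) gives $\|x'-x_k\|\le r_0/2$. Therefore $|\phi(x')-P(y_k)|\le\frac34P(y_k)$. Exactly one of the following four cases holds.

**(a)** $P(y_k)\le\beta\|y_k\|^2$. Then $\beta>0$ and $V(y_k)/(\beta\|x_k\|^2)\in[0.9,\,2.3]$.

In the remaining cases $P(y_k)>V(y_k)/2$, so that $V(y_k)/8\le\phi(x')\le2V(y_k)$.

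**(b)** $\phi(x')\ge2\theta\|x_k\|$. Then $V(y_k)/16\le\phi(o)\le3V(y_k)$.

**(c)** $\eta'\theta\|x_k\|/8<\phi(x')<2\theta\|x_k\|$. Then $V(y_k)/(\theta\|x_k\|)\in[\eta'/16,\,16]$.

**(d)** $0<\phi(x')\le\eta'\theta\|x_k\|/8$. Then $\theta>0$, and the flat $F'=F\cap\{\phi=0\}$ has codimension one greater than $F$. Since $\operatorname{dist}(x',F')=\phi(x')/\theta$, we get
$$\operatorname{dist}(x_k,F')\le\eta'\|x_k\|,\qquad V(y_k)\le\eta'\theta_G\|x_k\|. \tag{7}$$

Call readings of type (d) *good* and the others *bad*. Give all readings of type (a) one common label. Label a reading of type (b) or (c) by its type and the pair $(G,F)$. There are at most $2(N+1)^{n+1}-1$ labels.

Put $\varepsilon=(\varepsilon_j+\varepsilon_{j+1})/2\le\alpha/(4M)$ and
$$U_k=\log\|x_k\|+\varepsilon k.$$
Then $U_{k+1}-U_k\le\Lambda$. We claim that bad readings $k\le l$ with the same label satisfy
$$U_l-U_k\le5\Lambda t'. \tag{8}$$
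By (6), $\log V(y_l)-\log V(y_k)\le-2\varepsilon(l-k)$. In case (a), this gives $U_l-U_k\le1$. In case (c), it gives $U_l-U_k\le\log(256/\eta')\le5\Lambda t'$. In case (b), we have $V(y_l)\ge V(y_k)/48$, so (6) gives $l-k\le8M/\alpha\le t'$. Thus $U_l-U_k\le\Lambda t'$, and (8) holds in all cases.

*Step 3: good stretches.* Let $k$ be a reading with $k+t'\le t$, and suppose that every reading in $[k,k+t']$ is good. We check (W2) and (W3) at depth $j+1$ for the segment $x_k,\dots,x_{k+t'}$ and the point $y_k$.

At each reading, replace the flat by the flat $F'$ from (7). This raises the sum of any $M$ consecutive codimensions by at least one, which proves (W3).

By (5), $\|y_k-x_k\|\le\eta'\|x_k\|$. Every cell $G$ counted in (W2) for the original window is still counted, because
$$V(y_k)\le V(z)\le\eta e^{\Lambda t}\theta_G\|x_k\|\le\eta'\theta_G\|x_k\|.$$
By (7), the cell $G_k$ is counted too. It was not counted originally, since $\theta_{G_k}>0$ and
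$$V(z)\ge P(y_k)\ge2r_0\theta_{G_k}>\eta\theta_{G_k}\|x_0\|.$$
This proves (W2).

Assume now, for a contradiction, that there is no window of depth $j+1$. Then (W1) must fail on every such stretch. Since $\varepsilon_{j+1}-\varepsilon=\alpha/(16MD)$,
$$U_{k+t'}-U_k<-\frac{\alpha t'}{16MD}\le-\Lambda M. \tag{9}$$

*Step 4: crossing the window.* We move forward in time from $0$. While the current time $s$ is at most $t-t'-M$, let $k$ be the first reading after $s$. Then $k\le s+M$.

- If all readings in $[k,k+t']$ are good, move to $k+t'$. By (9), $U$ does not increase.
- Otherwise choose a bad reading in $[k,k+t']$, and move to the *last* reading in the whole window with the same label. By (8), $U$ increases by at most $\Lambda(M+t')+5\Lambda t'\le7\Lambda t'$.

Each label is used at most once. When the procedure stops, reaching time $t$ increases $U$ by at most $2\Lambda t'$. Hence
$$U_t-U_0\le14\Lambda(N+1)^{n+1}t'.$$
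On the other hand, (W1), (3) and $D\le N+1$ give
$$U_t-U_0\ge(\varepsilon-\varepsilon_j)t=\frac{\alpha Rt'}{16MD}\ge16\Lambda(N+1)^{n+1}t'.$$
This is the required contradiction. ∎

### A.3 Conclusion

It follows that there is no window of depth $0$. For $x_0\in S\setminus\{0\}$, the choices $z=x_0$ and $F_k=\mathbb R^n$ satisfy (W2) and (W3). So (W1) fails, and
$$\|x_{T_0}\|\le e^{-\alpha T_0/(8M)}\|x_0\|\qquad\text{for all }x_0\in S.$$

The orbit is back in $S$ at some time $s\in[T_0,T_0+M)$. Since $\Lambda M\le\alpha T_0/(16M)$, we have $\|x_s\|\le e^{-\alpha s/(16M)}\|x_0\|$. Iterate this inequality, and use the Lipschitz bound between the selected times. For all $k\ge0$, this gives
$$\|x_k\|\le\exp\Big(2\Lambda T_0-\frac{\alpha k}{16M}\Big)\|x_0\|.$$
For $k\ge T=RT_0$ we have $2\Lambda T_0\le\alpha k/(32M)$, which proves (4). The remaining assertions follow from (4) and $\|x_k\|\le L^k\|x_0\|$. ∎

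## Appendix B: Proof of Theorem 4.1

We show that $V$ is a one-step certificate for a single iterate $f^m$, where $m$ is polynomially bounded.

Put $y=\log(4M/\alpha)$ and $j=\lceil4y/\alpha\rceil\le5y/\alpha$. Then
$$4jM(1-\alpha)^j\le5ye^{-3y}<1. \tag{10}$$
Let $s_0=0,s_1,s_2,\dots$ be a random walk whose increments equal $i$ with probability $\sigma_i/\sum_l\sigma_l$. The variable $s_j$ takes at most $jM$ values. So some $m\in[1,jM]$ satisfies $\mathbb P(s_j=m)\ge1/(jM)$. This integer does not depend on the state, because the weights are constant.

Let $S'=\{x\in X:V(x)\le\bar v/(2jM)\}$ and fix $x\in S'$. Let $\zeta$ be the first index with $f^{s_\zeta}(x)\notin S$. By (1),
$$(1-\alpha)^{-(i\wedge\zeta)}\,V\big(f^{s_{i\wedge\zeta}}(x)\big)$$
is a nonnegative supermartingale in $i$. Markov's inequality gives $\mathbb P(\zeta\le j)\le1/(2jM)$. When $\bar v=\infty$, this probability is zero. It follows that $\mathbb P(s_j=m,\ \zeta>j)\ge1/(2jM)$, and hence
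$$V(f^m(x))\le2jM(1-\alpha)^jV(x)\le\tfrac12V(x).$$

Apply Theorem 3.1 to $f^m$ on $S'$, with horizon $1$, margin $1/2$ and Lipschitz constant $L^m$. It gives $\|f^{mi}(x)\|\le e^{-i/64}\|x\|$ for $x\in S'$ and
$$i\ge T':=\big\lceil512(2n+2+m\log L)(N+1)^{n+2}\big\rceil^{n+3}.$$

By (2) and (10), every orbit from $S$ visits $S'$ at some time $k_0\le jM$. Write $k=k_0+mi+r$ with $0\le r<m$. If $i\ge T'$, then $\|x_k\|\le L^{2jM}e^{-i/64}\|x_0\|$. Therefore
$$\tau\le jM\big(3+T'+64(2jM\log L+1)\big).$$
Since $m\le jM\le20M^2/\alpha^2$, the stated bound follows. ∎

## Appendix C: Proof of Theorem 4.3

We first take $n=4$ and write the state as $x=(w,\xi)$, with $w=(p,u,v)$. Set
$$q=aM,\qquad\lambda=2^{-M},\qquad\Pi=Mq^b,\qquad h=\frac1{4M\Pi},$$
$$\delta_j=h\,8^{-q^{j+1}}=h\lambda^{3aq^j}\quad(0\le j\le b).$$

### C.1 The closed loop

We define a cyclic *track* $(w_k)$, with indices modulo $\Pi$. For $0\le k<\Pi$, write $k=Mt+j-1$ with $1\le j\le M$, and call $j$ the *phase* of $k$. Put
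$$p_k=5+\min\{2k,\ 2(\Pi-k)-1\}/\Pi.$$
If $j>b$, put $u_k=v_k=0$. If $j\le b$, let $r_k\in\{0,\dots,q^j-1\}$ be congruent to $-t$ modulo $q^j$, and put
$$u_k=2jh+h\,4^{r_k-q^j},\qquad v_k=h\lambda^{r_k}.$$
In this case $r_{k+M}\equiv r_k-1\pmod{q^j}$, including at the end of the cycle.

The numbers $p_k$ are distinct multiples of $1/\Pi$ in $[5,6]$. Cyclically consecutive ones differ by at most $2/\Pi$. Also $0\le u_k,v_k\le1/\Pi$. Therefore $\|w_k-w_l\|\ge1/\Pi$ for $k\ne l$, and $\|w_{k+1}-w_k\|\le2.5/\Pi$. In particular,
$$\|w_{k+1}-w_{l+1}\|\le6\|w_k-w_l\|.$$

Define $g=w_{k+1}$ on the closed ball of radius $h$ around $w_k$. Since $h\le1/(8\Pi)$, the map $g$ is $8$-Lipschitz on the union of these balls. By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $g$ in this way, and then project its values onto $[5,6]\times[0,1]^2$.

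Now define
$$d(x)=\delta_b+|\xi|+\min_k\|w-w_k\|,\qquad\chi(t)=\min\{1,(2-t)_+\},$$
$$f(x)=\chi(d(x))\,\big(g(w),\ 4d(x)\big).$$
The function $d$ is $\sqrt2$-Lipschitz, and $\|g\|\le\sqrt{38}$. So the two components of $f$ have Lipschitz constants at most $18$ and $12$, and $f$ is $22$-Lipschitz. Since $d(0)\ge5$, we have $f(0)=0$. Also $\|f\|_\infty\le6$ and $\|f\|^2\le54$ everywhere.

We use two properties of the dynamics.

**(D1)** If $d(x)\le1$, the last coordinate of $f(x)$ is $4d(x)$. If $d(x)\le h$ and $w_k$ is the track point nearest to $w$, then $f(x)=(w_{k+1},4d(x))$ and $d(f(x))=\delta_b+4d(x)$.

**(D2)** If $d(x)\ge1$, then $f^2(x)=0$. Indeed, if $\chi(d(x))\ge1/2$, the new last coordinate is at least $2$. Otherwise the new first coordinate is at most $3$. In both cases $d(f(x))\ge2$.

Start at $x_0^*=(w_0,0)$. By (D1) and induction, $x^*_k$ lies over the track point $w_k$ and satisfies $d(x_k^*)\le8^k\delta_b\le h$ for $k\le q^{b+1}$. This proves assertion 2.

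### C.2 The certificate

We define polytopes $Q_{j,c}$ and functions $B_{j,c}$, arranged in *levels* $j=0,\dots,b$.

At level $0$, for $0\le c\le c_0:=7ab$, put
$$B_{0,c}=2^c,\qquad Q_{0,c}:\quad\|x\|_\infty\le7,\quad\xi\ge\lambda^c.$$
At level $j\ge1$, for $0\le c\le3a$, put
$$B_{j,c}(x)=K_j\,4^{cq^j}\max\big\{1,\ 4^{q^j}(u-2jh)/h\big\},$$
$$Q_{j,c}:\quad\|x\|_\infty\le7,\quad2jh\le u\le(2j+1)h,\quad h\lambda^{q^j}\le v\le h,\quad\xi\ge\lambda^{cq^j}v.$$
Choose $K_1,\dots,K_{b+1}$ successively so that $B_{i,c}\le K_{j+1}/2$ on $Q_{i,c}$ whenever $i\le j$. Write $K=K_{b+1}$.

Let $E_{j,c}(x)\ge0$ be the largest violation at $x$ of the inequalities defining $Q_{j,c}$. For a large constant $H$, define
$$V_{j,c}=B_{j,c}+HE_{j,c},\qquad V(x)=\min\Big\{K\|x\|_\infty,\ \min_{j,c}V_{j,c}(x)\Big\}.$$
The function $V$ is continuous, piecewise affine and positive definite.

Call $(j,c)$ *active* at $x$ if $V(x)=V_{j,c}(x)$. In that case $HE_{j,c}\le K\|x\|_\infty\le K(7+E_{j,c})$. We can therefore fix $H$ so large that
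$$(j,c)\text{ active at }x\quad\Longrightarrow\quad E_{j,c}(x)\le\epsilon:=\lambda^{c_0+2q^b}\delta_b. \tag{11}$$

We also have $\lambda^{c_0}\le\delta_0$. This follows from
$$\log_2(1/\delta_0)=2+2\log_2M+b\log_2q+3q\le(6+b)q\le7bq.$$

Three observations will be used.

**(O1)** *Let $d(x)<1$, and let $w_k$ be a track point nearest to $w$. Either one of $f(x),\dots,f^M(x)$ lies in $Q_{0,c_0}$, or $d(x)<\delta_0$ and*
$$f^i(x)=(w_{k+i},\xi_i),\qquad4^id(x)\le\xi_i\le1\qquad(1\le i\le M).$$

To see this, note from (D1) that a point with $\delta_0\le d<1$ maps into $Q_{0,c_0}$. A point with $d<\delta_0$ advances along the track, and its image has $d\le5\delta_0<1$. Apply these two facts repeatedly.

**(O2)** *Suppose that $k$ has phase $j\le b$, that $0\le c\le3a$, and that $h\lambda^{cq^j+r_k}\le\xi\le1$. Then $(w_k,\xi)\in Q_{j,c}$ and $V(w_k,\xi)\le K_j4^{cq^j+r_k}$.*

This is direct substitution.

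**(O3)** *If $0\le j\le b$ and $\delta_j\le d(x)<1$, then $V(f^i(x))\le K_{j+1}/2$ for some $1\le i\le M$.*

This is immediate in the first alternative of (O1). In the second alternative $j\ge1$, and one of the next $M$ indices has phase $j$. Apply (O2) at that index with $c=3a$.

### C.3 The decrease condition

We prove (2) with $\alpha=1/2$ at every $x$. If $d(x)\ge1$, then $f^M(x)=0$ by (D2). So assume $d(x)<1$, which implies $p>4$.

*Case 1: $V(x)=K\|x\|_\infty$.* Then $V(x)\ge K$. Since $d(x)\ge\delta_b$, (O3) applies with $j=b$.

*Case 2: $(0,c)$ is active.* Then $V(x)\ge2^c$. By (11), $d(x)\ge\delta_b+\xi\ge\lambda^c$, so $c\ge1$. If $d(f^i(x))\ge1$ for some $i\le M-2$, then $f^M(x)=0$. Otherwise (D1) shows that the last coordinate of $f^{M-1}(x)$ is at least $4^{M-1}\lambda^c\ge\lambda^{c-1}$. Hence $V(f^{M-1}(x))\le2^{c-1}$.

*Case 3: $(j,c)$ is active, with $j\ge1$.* Then $V(x)\ge K_j$. We are done by (O3) if $d(x)\ge\delta_{j-1}$. We are also done if the first alternative of (O1) holds. So assume the second alternative, and assume
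$$d(x)<\delta_{j-1}\le\tfrac14h\,4^{-q^j}.$$

We have $|u-u_k|\le d(x)$. By (11), $u$ lies within $\epsilon$ of $[2jh,(2j+1)h]$. These two facts force $k$ to have phase $j$. They also give $u-2jh\ge\frac12h\,4^{r_k-q^j}$. With $i=cq^j+r_k$, it follows that
$$V(x)\ge\tfrac12K_j4^i.$$
Using (11) again,
$$d(x)\ge\delta_b+\xi+|v-v_k|\ge\lambda^{cq^j}v+|v-v_k|\ge\lambda^{cq^j}v_k=h\lambda^i.$$
Since $d(x)<h$, we have $i\ge1$. Thus $i-1=c'q^j+r_{k+M}$ for some $0\le c'\le c$. By (O1), $\xi_M\ge4^Mh\lambda^i\ge h\lambda^{i-1}$. Now (O2) yields
$$V(f^M(x))\le K_j4^{i-1}\le\tfrac12V(x).$$

### C.4 The size

We first locate the points at which each pair can be active. Lower bounds on $\xi$ come from (11). Upper bounds come from comparison with a pair that has a smaller $B$ and no larger violation.

- If $(0,c)$ is active, then $\xi\ge\lambda^{c+1}$. If $c\ge1$, comparison with $(0,c-1)$ gives $\xi<\lambda^{c-1}$.
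- If $(j,c)$ is active and $j\ge1$, then $(2j-\frac12)h<u<(2j+\frac32)h$ and $\xi\ge h\lambda^{(c+2)q^j}$. Comparison with $(0,c_0)$ gives $\xi<\lambda^{c_0}$. If $c\ge1$, comparison with $(j,c-1)$ gives $\xi<\lambda^{(c-1)q^j}v\le h\lambda^{(c-2)q^j}$.

Now partition $\mathbb R^4$ in three stages.

1. Cut along the hyperplanes $\xi=\lambda^c$, for $0\le c\le c_0$.
2. Cut the part $\xi\le\lambda^{c_0}$ along $u=(2j-\frac12)h$, for $1\le j\le b+1$.
3. Cut the $j$-th of the resulting $b$ inner slabs along $\xi=h\lambda^{cq^j}$, for $0\le c\le3a+2$.

This gives $O(ab)$ polyhedra, each with at most four facets. In each of them, only a bounded number of pairs are ever active. On each polyhedron, $V$ is therefore formed from a bounded number of affine functions by taking minima and maxima. Subdivide along the hyperplanes where two of these functions agree, and include all faces. The result has $O(ab)$ cells.

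For $n>4$, let $f$ ignore the additional coordinates and set them to zero, and take $\|x\|_\infty$ over all coordinates. The proof is unchanged, except that the constant in the cell count depends on $n$. ∎
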